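# When Is Decision-Driven Regularization Harmless?

Claude

*Autonomous unpublished manuscript*

## Reflections, Isoparametric Bodies and a Sharp Threshold

Decision-driven regularization (DDR) adds the optimal value of a decision problem to a prediction loss. The resulting bias persists in large samples, but it is harmless if it never changes the decision. We determine all feasible sets for which this is the case, assuming a linear objective, squared loss and isotropic Gaussian noise. Among polytopes, they are the convex hulls of single orbits of finite reflection groups. Among arbitrary compact sets, they are built from isoparametric submanifolds, and some have no transitive symmetry group. On these sets, a negative calibration parameter is always safe, and a positive one is safe up to an exact threshold. For choosing $k$ items out of $d$, the threshold is $\lambda(1-\mu)\le\sqrt\pi\,\sigma$, whatever $k$ and $d$ are. Assignment and grid shortest path problems fail at every parameter value, and no reweighting of the loss repairs them.

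*Key words*: joint prediction and optimization, regularization, Fisher consistency, reflection groups, isoparametric submanifolds

## 1. Introduction

A dispatcher who overestimates every travel time by ten minutes still picks the fastest route. Methods for joint prediction and optimization rely on this slack, as they give up some accuracy in the hope of better decisions. Loke, Tang and Xiao propose to do so with a *decision-driven regularizer*, namely the optimal value of the decision problem at a blend of observed and predicted outcomes. A weight $\lambda$ sets its strength, and a calibration parameter $\mu$ sets the blend.

Their Theorem 1 shows that the fitted model converges as data accumulate. It does not identify the limit, which for fixed $\lambda>0$ is generally not the truth. This suggests a question: *for which decision problems does the wrong limit still give the right decision?*

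Their experiments concern the choice of one route out of $d$, so the feasible set is a simplex. We show that the simplex belongs to a small exceptional family, and we find the whole family.

### 1.1. Consistency in Joint Prediction and Optimization

Elmachtoub and Grigas (2022) prove that their SPO+ loss is Fisher consistent under continuous, centrally symmetric noise. Liu and Grigas (2021) and Ho-Nguyen and Kılınç-Karzan (2022) give calibration and risk guarantees. Tan et al. (2026) show that a robust variant of SPO+ is consistent below a threshold on its robustness parameter. These results give conditions on the noise, the loss or the tuning. We know of no earlier classification of the feasible sets on which DDR is consistent, even among polytopes.

Several ingredients of our argument are borrowed. The smoothed optimal value used below is that of Berthet et al. (2020). The compatibility of convex analysis with reflection groups is developed by Lewis (1996) and Eberhard and Roshchina (2014), and it underlies the easier half of our result.

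The harder half has two relatives in analysis. Agranovsky and Quinto (1996) derive Coxeter systems of lines from vanishing circular means. Savo (2017) characterizes isoparametric tubes by an overdetermined heat equation, and uses the fact that the Laplacian preserves functions constant on their leaves. Savo starts from a smooth domain, whereas our sets have no assumed regularity and their extreme points may form many components. Our use of holonomy tubes follows Heintze et al. (1991), and we rely on Terng's structure theory.

### 1.2. Contributions of this Paper

1. We prove that consistency at a *single* pair $(\lambda,\mu)$ forces the feasible set to be an *isoparametric body* (Theorem 1). No symmetry, smoothness or polyhedrality is assumed.
2. We prove the converse and find the exact range of safe parameters (Theorem 2).
3. We settle standard problems, including selection, ranking, matroids, assignment and shortest paths (Propositions 2–4). In particular, the OLS-SPO+ hybrid of Loke et al. is inconsistent on grids under Gaussian noise, although SPO+ is consistent there.

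**Organization of Paper.** Section 2 sets up the question and states the classification. Section 3 applies it, and Section 4 concludes. Proofs are in Appendix A.

## 2. Decision Consistency

Let $\mathcal Y\subset\mathbb R^d$ be compact, with at least two points. It may describe one decision or a joint allocation over a batch. We write rewards in place of costs, so the goal is to maximize $\langle\theta,y\rangle$ over $\mathcal Y$.

Fix a value of the features. The data are $\tilde\theta_i=\theta+\sigma\xi_i$, where $\sigma>0$ and the $\xi_i$ are independent standard Gaussian vectors. With squared loss and the choice $r(v)=-v$ of Loke et al., the model is

$$
\hat\theta_N=\operatorname*{argmin}_{u}\ \frac1N\sum_{i=1}^N\Big[\tfrac12|u-\tilde\theta_i|^2+\lambda\max_{y\in\mathcal Y}\langle\mu\tilde\theta_i+(1-\mu)u,\,y\rangle\Big].\tag{DDR}
$$

As usual for Fisher consistency, the prediction is free at each feature value. Our negative results therefore already apply to a correctly specified model with only an intercept. Throughout, $\lambda>0$, $\mu<1$ and $\mu\ne0$. The case $\mu=0$ is treated in Section 2.3.

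Let $y_0$ be the point of the affine hull of $\mathcal Y$ nearest the origin, and put

$$K=\operatorname{conv}\mathcal Y-y_0,\qquad V=\operatorname{span}K.$$

The objective splits over $V$ and $V^\perp$, and the second part has no effect on decisions. We thus work in $V$, where $K$ has nonempty interior. Define

$$
h(\theta)=\max_{y\in K}\langle\theta,y\rangle,\qquad F(\theta)=\operatorname*{argmax}_{y\in K}\langle\theta,y\rangle=\partial h(\theta),\qquad H_t(s)=\mathbb E\,h(s+\sqrt t\,\xi).
$$

For $t>0$, the function $H_t$ is convex and real analytic, with bounded gradient. It satisfies

$$
2\partial_tH_t=\Delta H_t,\qquad \nabla H_t(s)=\nabla H_1(s/\sqrt t),\qquad |H_t-h|\le C\sqrt t.\tag{1}
$$

Write $H=H_{\mu^2\sigma^2}$. The population solution of (DDR) is

$$T\theta=\operatorname*{argmin}_u\ \tfrac12|u-\theta|^2+\lambda H\big(\mu\theta+(1-\mu)u\big).$$

In terms of the blend $s=\mu\theta+(1-\mu)T\theta$, the first-order condition reads

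$$
\theta=s+\lambda(1-\mu)^2\,\nabla H(s),\qquad T\theta=s-\lambda\mu(1-\mu)\,\nabla H(s).\tag{2}
$$

The map $s\mapsto\theta$ is the gradient of a strongly convex analytic function. Hence it is an analytic diffeomorphism, and $T$ is analytic.

**Definition 1 (Decision consistency).** DDR is *decision-consistent* if $F(T\theta)\subseteq F(\theta)$ for almost every $\theta$.

The definition does not depend on how ties are handled, and it describes the actual estimator.

**Proposition 1.** *The following are equivalent:*

*(a) DDR is decision-consistent;*

*(b) $F(T\theta)\cap F(\theta)\neq\emptyset$ for almost every $\theta$;*

*(c) $F(\theta)\subseteq F(T\theta)$ for every $\theta$.*

*If they hold, then for almost every $\theta$ the regret of decisions optimal for $\hat\theta_N$ tends to zero almost surely. Otherwise, for a nonempty open set of $\theta$, its limit inferior is almost surely positive.*

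**Illustration 1.** Consider the routes $(1,0,0)$ and $(0,1,1)$, with difference $e$. Take $\mu=-1$ and $\lambda=\sigma=1$. Put $S=\langle e,s\rangle$, and let $\Phi$ be the normal distribution function. By (2),

$$\langle e,\theta\rangle=S+4\big(3\Phi(S/\sqrt3)-2\big),\qquad\langle e,T\theta\rangle=S+2\big(3\Phi(S/\sqrt3)-2\big).$$

The second expression vanishes at $S_0\approx0.42$, where the first equals $-S_0$. With unlimited data, DDR thus takes the first route even when it is worse by almost $S_0$. Translating $\mathcal Y$ so that its midpoint is the origin would cure this example. For most feasible sets, no translation helps.

### 2.1. Isoparametric Bodies

Call $L\subset V$ a *flat patch* if it is a connected submanifold of a sphere about the origin, possibly a point, on which parallel transport of normal vectors does not depend on the path. We view its normal spaces $\nu_qL$ as linear subspaces of $V$. Fix $p\in L$, put $\Sigma=\nu_pL$, and let $\Pi_q:\Sigma\to\nu_qL$ be parallel transport. The position vector is a parallel normal field, so $\Pi_qp=q$.

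For $x\in\Sigma$, the derivative of $q\mapsto\Pi_qx$ is a symmetric operator $S_q(x)$ on $T_qL$, equal to minus the shape operator. These operators commute, and $S_q(p)=I$. Hence

$$J_q(x)=\det S_q(x)$$

is a product of real linear forms in $x$, with $J_q(p)=1$.

The patch is *isoparametric* if the eigenvalues of $S_q(x)$ do not depend on $q$. Since the characteristic polynomial of $S_q(x)$ is $\tau\mapsto J_q(\tau p-x)$, this says that $J_q=J$ does not depend on $q$. If $L$ is also compact, the *leaves*

$$L_x=\{\Pi_qx:q\in L\},\qquad x\in\Sigma,$$

cover $V$. The reflections in the zero hyperplanes of $J$ then generate a finite group $W$ that preserves $|J|$ (see Appendix A.1).

**Definition 2 (Isoparametric body).** $K$ is an *isoparametric body* if

$$K=\operatorname{conv}\bigcup_{\gamma\in\Gamma}L_{\gamma a}$$

for a compact isoparametric $L$, a point $a\in\Sigma$, and a finite group $\Gamma\supseteq W$ that is generated by orthogonal reflections of $\Sigma$ and preserves $|J|$.

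Three families of examples show the range of the definition.

- If $L$ is a point, then $\Sigma=V$, $J=1$ and $K=\operatorname{conv}\Gamma a$. This gives simplices, cubes, cross-polytopes and permutohedra.
- If $L$ consists of the symmetric matrices with given distinct eigenvalues, we may take $\Sigma$ to be the diagonal matrices. We obtain $\{0\preceq Y\preceq I,\ \operatorname{tr}Y=k\}$, the feasible set of principal component analysis. Other polar orbitopes (Biliotti et al. 2013) arise in the same way.
- If $L$ is one of the inhomogeneous isoparametric hypersurfaces of Ferus et al. (1981), then $\operatorname{conv}L$ qualifies. No group of isometries is transitive on its extreme points.

### 2.2. The Classification

**Theorem 1 (Rigidity).** *If DDR is decision-consistent for one choice of $(\lambda,\mu,\sigma)$, then $K$ is an isoparametric body.*

The reason is as follows. By (2), the bias points along $\nabla H$, so consistency makes $\nabla H$ tangent to every cone of rewards that share an optimal decision. Cones have no scale, so the same is true at all times of the heat flow (1). Along curved parts of $K$, this forces constant principal curvatures. Across edges, it forces a reflection.

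For the converse, define

$$
\kappa=\sup\frac{\langle\nabla h(s)-y,\ \nabla H_1(s)\rangle}{\langle\nabla h(s)-y,\ s\rangle},\tag{3}
$$

where $s$ ranges over the points at which $h$ is differentiable, and $y$ over $K\setminus\{\nabla h(s)\}$. This constant depends only on $K$.

**Theorem 2 (Sharp threshold).** *Let $K$ be an isoparametric body. Then $0<\kappa\le\sqrt{2/\pi}\,\max_{y\in K}|y|$. If $\mu<0$, DDR is decision-consistent for every $\lambda$. If $0<\mu<1$, it is decision-consistent if and only if*

$$\lambda(1-\mu)\,\kappa\le\sigma.$$

Together, the theorems decide every case. For fixed $\lambda$ and $\mu\in(0,1)$, they imply that sufficiently *clean* data make DDR inconsistent on every feasible set.

### 2.3. Special Cases

**Case of polytopes.** Here the differential geometry disappears.

**Corollary 1.** *A polytope $K$ admits decision-consistent parameters if and only if $K=\operatorname{conv}\Gamma a$ for a finite reflection group $\Gamma$ of $V$. In that case, for every edge direction $e$, the reflection in $e^\perp$ preserves $K$.*

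**Case of correlated noise.** Suppose the noise has covariance $\Omega\succ0$ and the loss is the negative log-likelihood. Substituting $\Omega^{-1/2}\theta$ for $\theta$ shows that both theorems apply to $\Omega^{1/2}\mathcal Y$, with $\sigma=1$.

**Case of $\mu=0$.** Loke et al. identify this case with the JERO model. Now $T$ is the proximal map of $\lambda h$, so $T\theta=0$ for all $\theta\in\lambda K$. All decisions tie on a set with nonempty interior, and consistency fails for every $K$.

## 3. Illustrations on Standard Problems

### 3.1. Selection and Ranking

**Proposition 2.** *For choosing $k$ out of $d$ items, $1\le k<d$, we have $\kappa=1/\sqrt\pi$. For ranking, where $\mathcal Y$ consists of the permutations of $(1,\dots,d)$, we have $\kappa=d/(2\sqrt\pi)$.*

Both sets are orbits of the symmetric group, so Theorem 2 applies. For positive $\mu$, the safe range of $\lambda$ is independent of the size of a selection problem, but it shrinks like $1/d$ for ranking.

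### 3.2. Matroids and Group Budgets

**Proposition 3.** *(a) The bases of a matroid admit decision-consistent parameters if and only if the matroid is a direct sum of uniform matroids. For spanning trees of a connected simple graph, this means that every block is an edge or a cycle.*

*(b) The set $\{|y_1|+|y_2|\le1\}\subset\mathbb R^{d_1}\times\mathbb R^{d_2}$, with $d_1,d_2\ge2$, admits decision-consistent parameters if and only if $d_1=d_2$.*

### 3.3. Assignment and Shortest Paths

For two common benchmarks, failure does not depend on isotropy.

**Proposition 4.** *Let $\mathcal Y$ be any translate of the $n\times n$ permutation matrices, $n\ge3$, or of the arc-incidence vectors of monotone corner-to-corner paths in a grid with at least $3\times3$ nodes. Let the noise be Gaussian with any covariance $\Omega\succ0$, and let the loss be $\frac12(u-\tilde\theta)^\top Q(u-\tilde\theta)$ for any $Q\succ0$. Then DDR is not decision-consistent.*

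The full classification, in contrast, does need the loss to match the noise.

**Illustration 2.** Let $h(\theta)=\sum_{i<j}m_im_j|\theta_i-\theta_j|$ with all $m_i>0$, so that decisions depend only on the order of the coordinates of $\theta$. Take $\Omega=I$ and $Q=\operatorname{diag}(m)$. Then (2) holds with $Q^{-1}\nabla H$ in place of $\nabla H$, and

$$(Q^{-1}\nabla H(s))_i=\sum_jm_j\Big(2\Phi\Big(\frac{s_i-s_j}{\sqrt2\,|\mu|}\Big)-1\Big).$$

These numbers are ordered like the $s_i$. For $\mu<0$, both $\theta$ and $T\theta$ are therefore ordered like $s$, and DDR is consistent. Yet for $m=(1,2,3)$ the feasible set is a centrally symmetric hexagon that is not affinely regular. It is not an affine image of any polytope in Corollary 1.

## 4. Conclusion

Under Gaussian noise and the matching squared loss, the bias of decision-driven regularization can be harmless only on isoparametric bodies, and Theorem 2 says exactly when it is. Experiments on a simplex therefore conceal an effect that is present on most feasible sets. On those sets, any fixed $\lambda>0$ and $\mu<1$ leave a persistent regret for an open set of rewards.

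These results concern large samples, and do not rule out gains from DDR when data are scarce. The positive results also make no claim about models that share parameters across feature values. A classification for non-Gaussian noise remains open, as does one for mismatched losses, where Illustration 2 shows that the answer is different.

## Appendix A. Omitted Proofs

### A.1. Facts from Submanifold Geometry

We use four published results; see also Berndt et al. (2016). If $L$ does not affinely span $V$, the remaining directions split off as a factor of $\Sigma$ on which $W$ acts trivially.

**(G1)** (Terng 1985, 1987.) Every isoparametric patch is an open part of a compact one, which is real analytic. For compact $L$, the leaves cover $V$, the group $W$ is finite and preserves $|J|$, and $L_{wx}=L_x$ for $w\in W$.

**(G2)** (Terng 1985.) For compact isoparametric $L$, every $W$-invariant polynomial on $\Sigma$ extends to a polynomial on $V$ that is constant on leaves.

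**(G3)** (Terng 1986.) For compact isoparametric $L$, the orthogonal projection of $L_x$ onto $\nu_qL$ is $\Pi_q\operatorname{conv}(Wx)$.

**(G4)** (Olmos 1990, Heintze et al. 1991.) Let $M$ be a submanifold of a sphere about the origin, shrunk to a small simply connected neighbourhood of a point $a$. Its normal holonomy groups are compact and act polarly. That is, the normal space of a principal orbit, called a *section*, meets all orbits orthogonally. Principal vectors are open and dense in $\nu_aM$ and in each section. If $x\in\nu_aM$ is principal and close to $a$, its parallel translates form an immersed submanifold with flat normal bundle and dimension at least $\dim M$. The normal space of this *holonomy tube* at a translate $x'$ is the section through $x'$.

We also need one computation, valid for any flat patch. The map $(q,x)\mapsto\Pi_qx$ has derivative $(v,z)\mapsto S_q(x)v+\Pi_qz$, and the two terms are orthogonal. Where $J_q(x)\neq0$, it is thus a local diffeomorphism with volume density $|J_q(x)|$. A function $\phi$ on $\Sigma$ lifts locally by $\phi^\uparrow(\Pi_qx)=\phi(x)$, and

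$$
\nabla\phi^\uparrow=\Pi_q\nabla\phi,\qquad\Delta\phi^\uparrow=\Delta\phi+\langle\nabla\log|J_q|,\nabla\phi\rangle.\tag{4}
$$

### A.2. Proof of Proposition 1

Clearly (a) implies (b).

Assume (b). The map $F$ has closed graph and $K$ is compact, so the set $Z=\{\theta:F(T\theta)\cap F(\theta)\ne\emptyset\}$ is closed. Hence $Z=V$, which gives (c) wherever $h$ is differentiable. In general, $F(\theta)$ is the closed convex hull of limits of gradients at nearby points (Rockafellar 1970, Theorem 25.6). All these limits lie in $F(T\theta)$, so (c) follows.

Assume (c). Since $T-\mathrm{id}$ is bounded, $T$ is onto by Brouwer's theorem. By Sard's theorem, its Jacobian determinant is not identically zero. Being analytic, it is nonzero almost everywhere, so preimages of null sets under $T$ are null. Thus $F(T\theta)$ is almost everywhere a singleton, and (a) follows.

Finally, the convex objectives in (DDR) converge almost surely on a countable dense set, and hence locally uniformly. Their limit is strongly convex, so $\hat\theta_N\to T\theta$. All limit points of the decisions therefore lie in the compact set $F(T\theta)$. Regret vanishes on this set if it lies in $F(\theta)$, and has a positive minimum on it if $\theta\notin Z$. □

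### A.3. Proof of Theorem 1

Assume throughout this subsection that DDR is decision-consistent. Call a linear subspace $E$ *stable* if $\nabla H(E)\subseteq E$. By (1), every $\nabla H_t$ then maps $E$ into itself.

For a stable subspace $\Sigma$, let $K_\Sigma$ be the orthogonal projection of $K$ onto $\Sigma$. Its support function is $g=h|_\Sigma$. Put $G_t=H_t|_\Sigma$, so that $\nabla G_t=\nabla H_t$ on $\Sigma$. For $a\in K_\Sigma$, define the normal cone

$$\mathcal N(a)=\{x\in\Sigma:\langle a,x\rangle=g(x)\}.$$

**Lemma 1.** *If $\Sigma$ is stable, so is $\operatorname{span}\mathcal N(a)$ for every $a\in K_\Sigma$.*

*Proof.* On $\Sigma$, the map $s\mapsto\theta$ is the gradient of a strongly convex function, so it maps $\Sigma$ onto itself. By (2), $T\Sigma\subseteq\Sigma$. Choose $y\in K$ that projects to $a$. Then $\mathcal N(a)=\{x\in\Sigma:y\in F(x)\}$, and $T$ maps this cone into itself by Proposition 1(c).

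The cone has interior in its span $E$, so $TE\subseteq E$ by analyticity. For $\theta\in E$, both $s=\mu\theta+(1-\mu)T\theta$ and $\nabla H(s)=(\theta-T\theta)/(\lambda(1-\mu))$ then lie in $E$. The map $\theta\mapsto s$ is an immersion of $E$ into itself, so these $s$ fill an open subset of $E$. Analyticity gives $\nabla H(E)\subseteq E$. □

The next lemma supplies the regularity that we have not assumed.

**Lemma 2.** *Let $\Sigma$ be stable, and suppose $K_\Sigma$ is not a polytope. Then there is a nonempty open set $O\subset\Sigma$ with the following property. Each $x_0\in O$ lies in a normal space of a positive-dimensional submanifold $M$ of a sphere about the origin in $\Sigma$, all of whose normal spaces in $\Sigma$ are stable.*

*Proof.* For $x\in\Sigma$, let $E_x=\operatorname{span}\{\nabla G_t(x):t>0\}$. Let $r$ be the largest dimension of these spaces. Choose $t_1,\dots,t_r$ so that $\rho=(G_{t_1},\dots,G_{t_r})$ has rank $r$ somewhere. The set $U$ where it has rank $r$ is the complement of the zero set of a nonzero analytic function. Hence $U$ is open and dense. Its intersection with the open unit ball is bounded and semianalytic, so it has finitely many components (Bierstone and Milman 1988, §2).

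In $U$, the level sets of $\rho$ are submanifolds with normal spaces $E_x$. Every $G_t$ is locally constant on them, and therefore so is $g$. Together with Lemma 1, this gives

$$
\partial g(x)\subseteq E_x\subseteq\operatorname{span}\mathcal N(a)\qquad\text{for }x\in U,\ a\in\partial g(x).\tag{5}
$$

Take $a$ in the relative interior of $\partial g(x)$. Then $\mathcal N(a)$ is orthogonal to all differences of points of $\partial g(x)$. By (5), these differences also lie in its span, so they vanish. Thus the convex function $g$ is differentiable on $U$, and hence $C^1$ there.

Let $U_1\subseteq U$ be the open set of points near which $g$ is smooth. We claim that $\nabla g(U)=\nabla g(U_1)$. Given $x\in U$ and $a=\nabla g(x)$, choose $x'\in U$ in the relative interior of $\mathcal N(a)$. By (5), the slice $x'+E_{x'}$ lies in $\mathcal N(a)$ near $x'$, so $g$ is linear on it there. The slice is transversal to the level sets of $\rho$, along which $g$ is locally constant. Hence $x'\in U_1$ and $\nabla g(x')=a$, which proves the claim.

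Suppose $D^2g=0$ throughout $U_1$. Then $\nabla g(U)$ is countable, so the continuous map $\nabla g$ is constant on each component of $U$. It takes finitely many values on a dense subset of the unit ball. This makes $g$ a maximum of finitely many linear functions, contrary to hypothesis.

There is therefore an open set $O\subseteq U_1$ on which $D^2g$ has constant positive rank. By the constant rank theorem, $\nabla g$ maps a small connected neighbourhood of any $x_0\in O$ onto a submanifold $M$ of positive dimension. Its normal space at $a=\nabla g(x)$ is $\ker D^2g(x)$, the tangent space of the fibre of $\nabla g$. That fibre is relatively open in the convex cone $\mathcal N(a)$, so

$$\nu_aM=\operatorname{span}\mathcal N(a).$$

This space is stable and contains $x$. By (5) it also contains $a$, so $|a|$ is constant on $M$. □

**Lemma 3.** *There is a compact isoparametric $L$ such that $\Sigma$ is stable, every $H_t$ is constant on leaves, and $K_\Sigma$ is a polytope.*

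*Proof.* We begin with an observation. If a submanifold has stable normal spaces, then $H_t$ is constant along its parallel normal fields. Indeed, the velocity of such a field is tangent, while $\nabla H_t$ is normal.

Among flat patches with stable normal spaces, choose $L$ of largest dimension. Such patches exist, since a point is one. By the observation,

$$H_t(\Pi_qx)=G_t(x),\qquad\nabla H_t(\Pi_qx)=\Pi_q\nabla G_t(x)\qquad(x\in\Sigma).\tag{6}$$

*Step 1: $K_\Sigma$ is a polytope.* Suppose not. In Lemma 2, choose $x_0\in O$ with $J_p(x_0)\ne0$, and let $x_0\in\nu_aM$. The polynomial $J_p$ is not identically zero on $\nu_aM$. We can thus choose a principal $x\in\nu_aM$, as close to $a$ as we like, with $J_p(x)\neq0$. By (G4), applied in $\Sigma$, a small piece $L'$ of the holonomy tube through $x$ is a flat patch in $\Sigma$ of positive dimension.

The normal spaces of $L'$ in $\Sigma$ are stable. To see this, note that the restriction of $H$ to a normal space of $M$ is holonomy invariant, by the observation. Its gradient is $\nabla H$, by stability. At a principal point of a section, this gradient is normal to the orbit and so lies in the section. By density, the same holds at every point of the section.

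Now put $L''=\{\Pi_qx':q\in L,\ x'\in L'\}$, with $(q,x')$ near $(p,x)$. Since $J_p(x)\ne0$, this is a submanifold of a sphere, of dimension $\dim L+\dim L'$. Its normal spaces are $\Pi_q(\nu_{x'}L')$, which are stable by (6). If $\zeta$ is a parallel normal field of $L'$, then $\Pi_q\zeta(x')$ has derivative tangent to $L''$. Hence $L''$ is a flat patch, which contradicts the choice of $L$.

*Step 2: $L$ is isoparametric.* By (1), (4) and (6), wherever $J_q\neq0$,

$$2\partial_tG_t=\Delta G_t+\langle\nabla\log|J_q|,\nabla G_t\rangle.\tag{7}$$

Subtracting the same equation for $p$ gives $\langle\nabla\log|J_q/J_p|,\nabla G_t\rangle=0$. Let $a$ be a vertex of $K_\Sigma$. In the interior of $\mathcal N(a)$, we have $\nabla G_t\to a$ as $t\to0$. The rational function $\langle\nabla\log|J_q/J_p|,a\rangle$ therefore vanishes on an open set, and hence identically. The vertices span $\Sigma$, so $J_q/J_p$ is constant. Its value at $p$ is $1$.

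Finally, extend $L$ to a compact patch by (G1). The function $q\mapsto H_t(\Pi_qx)$ is analytic and constant on an open set, so it is constant. □

It remains to show that the leaves through different vertices of $K_\Sigma$ fit together.

**Lemma 4.** *Let $L$ be any compact isoparametric patch with the properties in Lemma 3. Let $[a,a']$ be an edge of $K_\Sigma$ with unit direction $e$, and let $R$ be the reflection of $\Sigma$ in $e^\perp$. Then $R$ preserves both $|J|$ and $K_\Sigma$.*

*Proof.* Since $h$ is constant on leaves, $g$ is $W$-invariant. If $J$ vanishes identically on $e^\perp$, then $R\in W$ and we are done. Assume it does not.

Write $x=z+\eta e$ with $z\in e^\perp$. The normal cone of the edge spans $e^\perp$, so Lemma 1 gives

$$\partial_\eta G_t=0\quad\text{on }e^\perp,\text{ for all }t>0.\tag{8}$$

Choose $x_0$ in the relative interior of that cone, with $J(x_0)\ne0$. The function $h$ is constant on the leaf through $x_0$, whose normal space there is $\Sigma$. Hence $F(x_0)\subset\Sigma$, and so $F(x_0)=[a,a']$.

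As $t\to0$, the vector $\nabla h(x_0+\sqrt t\,\xi)$ tends to the maximizer of $\langle\xi,\cdot\rangle$ on $F(x_0)$ (Rockafellar 1970, Theorem 24.6). Thus $\nabla H_t(x_0)\to(a+a')/2$, and by (8) this midpoint lies in $e^\perp$. Near $x_0$, it follows that

$$g(z+\eta e)=g(z)+\ell|\eta|,\qquad\ell=|a-a'|/2.\tag{9}$$

Put $j=\log|J|$, $\beta=j-j\circ R$, $\bar G_t=G_t\circ R$ and $\omega_t=G_t-\bar G_t$. Near $x_0$, equation (7) gives

$$2\partial_t\omega_t-\Delta\omega_t-\langle\nabla j,\nabla\omega_t\rangle=f_t,\qquad f_t=\langle\nabla\beta,\nabla\bar G_t\rangle.\tag{10}$$

The function $\omega_t$ is odd in $\eta$, and by (8) it is $O(\eta^3)$. By (1) and (9), it tends to zero uniformly near $x_0$ as $t\to0$.

*Step 1: $\beta=0$.* Suppose not. The function $\beta$ is analytic and odd in $\eta$. After moving $x_0$ slightly within $e^\perp$, we can write $\beta=\eta^k\psi$, with $k$ odd, $\psi$ analytic and $\psi(x_0)\neq0$. Replacing $e$ by $-e$ if needed, assume $\psi(x_0)>0$. Since $\nabla\bar G_t$ is bounded,

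$$f_t=k\eta^{k-1}\psi\,\partial_\eta\bar G_t+O(|\eta|^k),$$

uniformly in $t$. For $\eta>0$, convexity and (8) give $\partial_\eta\bar G_t\ge0$. Convexity, (1) and (9) also give

$$\partial_\eta\bar G_t\ge\frac{\bar G_t(z+\eta e)-\bar G_t(z)}\eta\ge\ell-\frac{2C\sqrt t}{\eta}.$$

Hence there are positive constants such that, near $x_0$ and for $\eta>0$,

$$f_t\ge c_1\eta^{k-1}\mathbf 1\{\eta\ge C_1\sqrt t\}-C_2\eta^k.\tag{11}$$

Let $\omega_t^+=\omega_t\mathbf 1\{\eta>0\}$ and $f_t^+=f_t\mathbf 1\{\eta>0\}$. Since $\omega_t=O(\eta^3)$, the function $\omega_t^+$ is $C^2$. Lift these functions, and $\eta$, to a neighbourhood of $x_0$ in $V$. By (4) and (10), the lifts satisfy $(2\partial_t-\Delta)\omega^+=f^+$.

Let $0\le\chi\le1$ be a smooth cutoff supported in this neighbourhood and equal to $1$ near $x_0$. Duhamel's formula for $\chi\omega^+$ gives

$$0=2\omega_t^+(x_0)=\int_0^t\mathbb E\big[(\chi f_\tau^+)(x_0+\sqrt{t-\tau}\,\xi)\big]\,d\tau+O(e^{-c/t}).$$

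The error collects the terms with derivatives of $\chi$, which are bounded and supported away from $x_0$.

The lift of $\eta$ vanishes at $x_0$ and has gradient $e$ there. For small $t$ and $\tau\le t/2$, the event that $\eta\ge C_1\sqrt t$ and $\chi=1$ thus has probability bounded away from zero. Also $\mathbb E[\chi|\eta|^k]=O(t^{k/2})$ for all $\tau\le t$. By (11),

$$0\ge c_3\,t^{(k+1)/2}-C_3\,t^{(k+2)/2}-O(e^{-c/t}),\qquad c_3>0.$$

This is false for small $t$. Hence $\beta=0$ near $x_0$, and the polynomials $J^2$ and $(J\circ R)^2$ coincide.

*Step 2: $\omega=0$.* Now $f_t=0$ in (10), and $\omega_t=\partial_\eta\omega_t=0$ on $e^\perp$ for all $t>0$. Solve (10) for $\partial_\eta^2\omega_t$ and differentiate repeatedly in $\eta$. By induction, all $\eta$-derivatives of $\omega_t$ vanish on $e^\perp$ near $x_0$. Analyticity gives $\omega_t=0$ on $\Sigma$. Letting $t\to0$, we obtain $g\circ R=g$. □

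To finish the proof of Theorem 1, take $L$ from Lemma 3. Let $\Gamma$ be generated by $W$ and the reflections of Lemma 4. It preserves $|J|$. It also permutes the vertices of $K_\Sigma$, which span $\Sigma$, so it is finite.

Each edge reflection fixes a vector that exposes its edge. It therefore preserves that edge and swaps its endpoints. The graph of a polytope is connected, so $K_\Sigma=\operatorname{conv}\Gamma a$ for any vertex $a$.

By (G3), the support function of $\operatorname{conv}\bigcup_\gamma L_{\gamma a}$ at $\Pi_qx$ equals

$$\max_{\gamma\in\Gamma}\langle\gamma a,x\rangle=g(x)=h(\Pi_qx).$$

The leaves cover $V$, so this body is $K$. □

### A.4. Proof of Theorem 2

Let $K$ be as in Definition 2. Call a function on $V$ *basic* if it is constant on leaves and its restriction to $\Sigma$ is $\Gamma$-invariant. By (G3), $h$ is basic, and $K$ projects onto $\Pi_q\operatorname{conv}\Gamma a$ in $\nu_qL$.

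*Step 1: $H_t$ is basic.* Since $\Gamma$ preserves $|J|$, formula (4) shows that the Laplacian preserves basic polynomials. The mean of a polynomial over spheres of a fixed radius, as a function of the centre, is a finite linear combination of its iterated Laplacians. Spherical means therefore preserve basic polynomials.

Approximate $h|_\Sigma$ uniformly on a ball by polynomials, average them over $\Gamma$, and extend them by (G2). Since $|\Pi_qx|=|x|$, this exhibits $h$ as a locally uniform limit of basic polynomials. Its spherical means are thus basic, and so is their mixture $H_t$. By (4) and continuity, (6) holds.

*Step 2: a two-sided bound.* We have $D^2H_1(s)=\mathbb E[\nabla h(s+\xi)\xi^\top]$. Hence $0\preceq D^2H_1\preceq BI$, where $B=\sqrt{2/\pi}\max_K|y|$.

Let $s\in\Sigma$. Choose a closed chamber of $\Gamma$ containing $s$, and replace $a$ by the point of its orbit in that chamber. For each simple root $e$, the function $H_1|_\Sigma$ is convex and symmetric in $e^\perp$. Therefore

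$$0\le\langle e,\nabla H_1(s)\rangle\le B\langle e,s\rangle.$$

Every $a-\gamma a$ is a nonnegative combination of simple roots (Humphreys 1990, §1.12). The same is then true of the projection of $a-y$ onto $\Sigma$, for any $y\in K$. Thus $a\in F(s)$, and

$$0\le\langle a-y,\nabla H_1(s)\rangle\le B\langle a-y,s\rangle\qquad(y\in K).\tag{12}$$

Applying $\Pi_q$ gives the same statement on each $\nu_qL$. So (12) holds with $a=\nabla h(s)$ at every $s\in V$ where $h$ is differentiable.

This proves $\kappa\le B$. At some such $s$ we have $\nabla H_1(s)\neq0$. As $K$ has interior, the middle term of (12) is then positive for some $y$, so $\kappa>0$.

*Step 3: consistency.* Let $h$ be differentiable at $s$. By (12) and scaling,

$$\nabla h(s)\in F\big(s+c\nabla H(s)\big)\qquad\text{for all }c\ge0.$$

In particular, $\nabla h(s)\in F(\theta)$ by (2). These $s$ account for almost every $\theta$. By parts (b) and (c) of Proposition 1, DDR is therefore consistent if and only if $\nabla h(s)\in F(T\theta)$ for all such $s$.

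For $\mu<0$, this holds by (2) and the last display. For $0<\mu<1$, it says that

$$\lambda\mu(1-\mu)\,\big\langle\nabla h(s)-y,\ \nabla H_1\big(s/(\mu\sigma)\big)\big\rangle\le\langle\nabla h(s)-y,\ s\rangle$$

for all such $s$ and all $y\in K$. After rescaling $s$ by $\mu\sigma$, this is exactly $\lambda(1-\mu)\kappa\le\sigma$. □

### A.5. Proof of Corollary 1

The leaves $L_{\gamma a}$ lie on one sphere, so all their points are extreme in $K$. If $K$ is a polytope, these connected leaves are single points. Then $K=\operatorname{conv}\Gamma a\subset\Sigma$, and so $\Sigma=V$. The converse is Theorem 2. The last claim is Lemma 4, with $L$ a point. □

### A.6. Proof of Proposition 2

Let $e_1,\dots,e_d$ be the standard basis. In both problems, $\nabla h(s)-y$ is a nonnegative combination of the edge vectors $e_i-e_j$ at the optimal vertex, each of which has $s_i>s_j$. So $\kappa$ is the supremum of $(\partial_iH_1-\partial_jH_1)/\delta$ over these pairs, where $\delta=s_i-s_j$.

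For selection, $\partial_iH_1-\partial_jH_1$ is the difference between the probabilities that $i$ and $j$ are chosen under $s+\xi$. The probability of choosing $j$ under $s$ equals that of choosing $i$ after $s_i$ and $s_j$ are swapped. The difference is thus at most the total variation distance between the two Gaussian laws, which is

$$2\Phi(\delta/\sqrt2)-1\le\delta/\sqrt\pi.$$

To approach equality, send $k-1$ of the other coordinates to $+\infty$ and the rest to $-\infty$, and then let $\delta\to0$.

For ranking, the expected rank of $i$ is $\frac12+\sum_{l=1}^d\Phi((s_i-s_l)/\sqrt2)$. The difference between two expected ranks is at most $d\delta/(2\sqrt\pi)$. This bound is approached as $s\to0$. □

### A.7. Proof of Proposition 3

(a) Two elements $i,j$ of one connected component lie on a common circuit. Hence some two bases differ by exchanging $i$ and $j$, and these bases span an edge with direction $e_i-e_j$. If DDR is consistent, Corollary 1 makes the transposition $(i\,j)$ an automorphism. Each component is therefore uniform. Conversely, the bases of a direct sum of uniform matroids form one orbit of the group generated by these transpositions.

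In a 2-connected simple graph with a uniform matroid, every cycle is Hamiltonian. A chord would create a shorter cycle, so the graph is itself a cycle.

(b) Let $L$ be the product of the two unit spheres. Then $\Sigma=\mathbb R^2$, $J=x_1^{d_1-1}x_2^{d_2-1}$ and $K_\Sigma=\{|x_1|+|x_2|\le1\}$. By rotational symmetry, $L$ has the properties in Lemma 3. If DDR is consistent, Lemma 4 shows that swapping $x_1$ and $x_2$ preserves $|J|$, so $d_1=d_2$. Conversely, if $d_1=d_2$, Definition 2 holds with $\Gamma$ the symmetry group of the square. □

### A.8. Proof of Proposition 4

A linear change of variables makes $\Omega=I$. It alters $Q$ but preserves the faces and affine relations used below. Work in $\mathbb R^d$ with $K=\operatorname{conv}\mathcal Y$, and suppose DDR is consistent.

Equation (2) now holds with $Q^{-1}\nabla H$ in place of $\nabla H$. The map $s\mapsto\theta$ is $Q^{-1}$ times the gradient of a strongly convex function, so it is still an analytic diffeomorphism. The proofs of Proposition 1 and of Lemma 1, with $\Sigma=\mathbb R^d$, apply unchanged. They show that $Q^{-1}\nabla H_t$ preserves $e^\perp$ for every edge $[v,v']$, where $e=v-v'$.

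Put $f(y)=2\langle Q^{-1}e,y\rangle/\langle Q^{-1}e,e\rangle$, and let $R$ be the reflection in $e^\perp$. The function $f(\nabla H_t(x))+f(\nabla H_t(Rx))$ solves the heat equation. It vanishes on $e^\perp$, as does its normal derivative. As in Step 2 of Lemma 4, it is identically zero.

Let $P$ be a face containing the edge, and write $y_P(x)$ for the maximizer of $\langle x,\cdot\rangle$ on $P$. A vector exposing $P$ is fixed by $R$. Adding a large multiple of it to $x$ and letting $t\to0$ gives

$$f(y_P(Rx))=-f(y_P(x)),\tag{13}$$

whenever both maximizers are unique. Taking $P=[v,v']$ yields $f(v)=1$ and $f(v')=-1$. If $P$ is a triangle with third vertex $v''$, take $x$ along the altitude towards $v''$. Then $Rx=x$, so $f(v'')=0$.

*Assignment.* The $3\times3$ assignment polytope is a face of $K$. Each of its facets omits one even and one odd permutation, and every such pair occurs. The facets are tetrahedra, so any three permutations of mixed parity span a triangular face. Take $v$ even and $v'$ odd. Then $f$ vanishes at the other four vertices. But the three even permutation matrices have the same sum as the three odd ones. This gives $f(v)=f(v')$, a contradiction.

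*Shortest paths.* Keep only the paths that cross a $3\times3$ subgrid at the source from corner to corner, avoid a specified one of its other two corners, and then follow a fixed route. They span a face $P$ with five vertices. The four paths through the centre of the subgrid form a parallelogram $v_1v_2v_3v_4$. The fifth path $v$ is the apex of a pyramid over it.

For the edge $[v,v_1]$, the two adjacent triangles give $f(v_2)=f(v_4)=0$. Since $v_1+v_3=v_2+v_4$, we get $f(v_3)=1$. Let $\pi(\cdot)$ be the law of $y_P(\xi)$. By (13),

$$\pi(v)+\pi(v_3)=\pi(v_1).$$

The edge $[v,v_3]$ likewise gives $\pi(v)+\pi(v_1)=\pi(v_3)$. Hence $\pi(v)=0$, which is impossible for a vertex of $P$. □
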